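# Multi-Mode Capacitated Lot Sizing with Periodic Carbon Emission Constraints in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single item lot sizing problem with several capacitated resources and a limit on the average carbon emission in each period. Koca and Köksalan solved it in polynomial time for a fixed number of resources with time-invariant parameters. We show that the general problem, with any number of resources and time-dependent data, can be solved exactly in smoothed polynomial time. Suppose that each setup cost, unit production cost and capacity is multiplied by an independent random factor, uniform on a fine grid in $[1,1+\sigma]$. Then, with probability at least $1-\varepsilon$, our algorithm solves the resulting instance in time polynomial in the input length, $1/\sigma$ and $1/\varepsilon$. No bound on the magnitudes of the data is needed. In contrast, we prove that the problem is strongly NP-Hard with two resources, and that the general problem remains hard if only the costs are perturbed. The result holds for any fixed number of pollutants and for convex piecewise linear emission curves. For data of polynomially bounded range and one pollutant, it also holds for cumulative, global and fixed-window rolling constraints.

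**Keywords:** Capacitated lot sizing, Periodic carbon emission constraints, Smoothed analysis, Relative perturbations, Dynamic programming

## 1 Introduction

Many environmental regulations limit the carbon emitted per unit of product. A company that owns both clean and polluting resources must then decide in each period which of them to set up and how to combine them. Once the resources have capacities, it is not clear whether optimal plans can be computed efficiently for more than a few resources.

Benjaafar et al. (2013) and Helmrich et al. (2015) study lot sizing with a limit on total emissions. Absi et al. (2013) introduce limits on the average emission per unit, in periodic, cumulative, global and rolling forms, and solve the uncapacitated periodic case in polynomial time. The closest study to ours is Koca and Köksalan (2021, 2023), who add resource capacities to the periodic case. They prove that this problem, called CLS-PC, is NP-Hard. For $M$ time-invariant resources they construct the total production cost function and apply the algorithm of Koca et al. (2014). Their bound on the exponent of the horizon $T$ is exponential in $M$. They leave more efficient algorithms and nonlinear emission constraints for future work.

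Faster algorithms for a fixed number of production cost breakpoints are given by Ou (2017) and Papadopoulos (2026). Mehiri et al. (2026) treat production bounds of fixed additive dimension. These conditions fail for CLS-PC when the number of resources grows or the data change freely over time.

Smoothed analysis (Spielman and Teng, 2004) measures the running time on an arbitrary instance after a small random perturbation. Beier and Vöcking (2006) show that a binary optimization problem has polynomial smoothed complexity exactly when it has a randomized algorithm that is pseudo-polynomial in the perturbed coefficients. Röglin and Vöcking (2007) and Röglin and Teng (2009) extend and strengthen this result. These studies use absolute perturbations, whose size is tied to the largest coefficient. Spielman and Teng also propose *relative* perturbations, which change each number by a small percentage of itself. We use relative perturbations, since planning data may differ by many orders of magnitude.

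In this paper, we give an exact algorithm for the general CLS-PC. It runs in smoothed polynomial time under independent relative perturbations of the setup costs, unit production costs and capacities (Theorem 5). Demands, holding costs and emission parameters are arbitrary and are not perturbed. To our knowledge, this is the first smoothed analysis of lot sizing with emission constraints.

Two obstacles arise from the emission constraints. First, classical capacitated lot sizing is solvable in pseudo-polynomial time (Florian et al., 1980), but CLS-PC is strongly NP-Hard (Theorem 1). So there is no pseudo-polynomial algorithm to start from unless P = NP. Second, perturbing the costs does not remove the hardness (Theorem 2).

Our algorithm fixes the setups in decreasing order of cost, with a precision proportional to the cost being decided. Each of the three perturbations has its own role.

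- Perturbed setup costs make a wrong decision noticeably expensive. This is the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006).
- Perturbed unit costs keep all near-optimal plans close to one another, however large the variable costs are. This uses the fact that periodic constraints create only polynomially many circuits.
- Perturbed capacities allow us to enlarge all dispensable resources at once with little effect on the optimum, although the set of dispensable resources is itself random (Theorem 3).

The guarantee is a tail bound, as in Beier and Vöcking (2006), and not a bound on the expected time. The degree of the polynomial is large and depends on the number of pollutants.

Section 2 defines the problem and the perturbations. Section 3 contains the hardness results and the structural properties. Sections 4 and 5 treat a single period and partially fixed setups, and Section 6 solves the general problem. Section 7 considers other emission constraints, and Section 8 concludes.

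## 2 Problem Definition and Formulation

There are $T$ periods and $M$ resources. Let $J$ be the set of the $n=MT$ pairs $j=(t,m)$, and let $J_t$ be the pairs of period $t$. Pair $j$ has setup cost $f_j$, unit production cost $p_j$ and capacity $C_j$. Period $t$ has demand $d_t$ and unit holding cost $h_t$. All these numbers are nonnegative rationals.

We allow a fixed number $r$ of pollutants. The vector $\bar e_j\in\mathbb Q^r$ is the unit emission of pair $j$ minus the unit allowance of its period. The model of Koca and Köksalan is the case $r=1$, where a resource is *green* if $\bar e_j\le0$ and *regular* otherwise. We write $q=r+1$ and $a_j=(1,\bar e_j)\in\mathbb Q^q$.

With setups $y_j$, production quantities $x_j$, inventories $s_t$ and emission slacks $z_t\in\mathbb R^r$, CLS-PC is

$$
\begin{aligned}
\min\quad&\sum_{j\in J}(f_jy_j+p_jx_j)+\sum_{t=1}^T h_ts_t &&&&\text{(1a)}\\
\text{s.t.}\quad&s_{t-1}+\sum_{j\in J_t}x_j=d_t+s_t,&&t=1,\dots,T,&&\text{(1b)}\\
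&\sum_{j\in J_t}\bar e_jx_j+z_t=0,&&t=1,\dots,T,&&\text{(1c)}\\
&0\le x_j\le C_jy_j,\quad y_j\in\{0,1\},&&j\in J,&&\text{(1d)}\\
&s_0=0,\quad s_t\ge0,\quad z_t\ge0,&&t=1,\dots,T.&&\text{(1e)}
\end{aligned}
$$

A *plan* is a vector $x$ that is feasible when all $y_j=1$. It determines $s$, $z$ and the variable cost $c(x)=\sum_jp_jx_j+\sum_th_ts_t$. We denote the optimal value by $V$, and the optimal value under the restriction $y_i=b$ by $V^{i,b}$. An infeasible problem has value $\infty$. We write $V^{i,b}(C)$ when the capacities vary.

**Definition 1.** Let $\phi\ge1$. A *random factor* is a rational random variable $\xi\in[1,2]$ such that $\Pr[\xi\in I]\le\phi|I|$ for every interval $I$ of length $|I|\ge2^{-n}$. Parameters are *perturbed* if their arbitrary nominal values are multiplied by mutually independent random factors. Nominal values carry a hat.

For example, for $0<\sigma\le1$, the uniform distribution on the multiples of $2^{-n}$ in $[1,1+\sigma]$ gives a random factor with $\phi=2/\sigma$.

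**Definition 2.** An exact algorithm runs in *smoothed polynomial time* if, for all nominal data and all $\varepsilon\in(0,1)$, its running time on the perturbed instance is at most $\mathrm{poly}(L,\phi,1/\varepsilon)$ with probability at least $1-\varepsilon$. Here $L\ge n$ is the encoding length of that instance.

The algorithm sees only the perturbed instance and does not know $\phi$ or $\varepsilon$. Running times count bit operations. We use throughout that linear programs are solvable in polynomial time.

## 3 Complexity and Structural Properties

### 3.1 Complexity

We first strengthen the NP-Hardness result of Koca and Köksalan. The use of prime denominators follows Wojtczak (2018). Here the data are integers, and the emission constraints create the fractions.

**Theorem 1.** *CLS-PC with $r=1$, $M=2$ and integer data is strongly NP-Hard.*

*Proof.* For positive integers $k,l$, a period of *type* $(k,l)$ has a green resource with $(\bar e,C,f,p)=(-1,k,k,\lambda)$ and a regular resource with $(\bar e,C,f,p)=(l,k,0,\lambda-l)$. Here $\lambda$ is the largest $l$ used.

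Let $x,x'$ be the two quantities and $y$ the green setup. The period costs $\lambda(x+x')+ky-lx'$, and $lx'\le x\le ky$. Its cost is therefore at least $\lambda$ times its output, and equality is possible exactly for the outputs $0$ and $k+k/l$. In a *forced* period we change the green setup cost to zero. Its cost is at least $\lambda$ times its output minus $k$, and equality is possible exactly for the output $k+k/l$.

Take an instance of Exact Cover by 3-Sets (Garey and Johnson, 1979). Assign to the elements $i$ distinct, polynomially bounded primes $\pi_i$ larger than the number of triples. Create:

- for each triple $S$, a period with $l=\prod_{i\in S}\pi_i$ and $k=\sum_{i\in S}l/\pi_i$;
- for each element $i$, a forced period of type $(\pi_i-1,\pi_i)$.

Let $D$ be $2$ plus twice the sum of $k$ over these periods. Add periods of types $(k,k)$ for $k=1,\dots,D-1$, whose nonzero equality outputs are $2,\dots,D$. Holding costs are zero, and the only demand is $D$ in the last period. All numbers are polynomially bounded.

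Every solution costs at least $\lambda D-\sum_i(\pi_i-1)$. This bound is attained exactly when equality holds in every period and the total output is $D$. If the producing triples cover element $i$ exactly $n_i$ times, that output is congruent to $\sum_i(n_i-1)/\pi_i$ modulo 1. Since $0\le n_i<\pi_i$, it is an integer only if all $n_i=1$. Conversely, an exact cover and the forced periods give an integer output of at most $D-2$, and one added period completes it to $D$. □

Next we show that perturbing costs is not enough. Part (b) adapts the standard reduction for the two-dimensional knapsack problem (see Magazine and Chern, 1984).

**Theorem 2.** *Let $r=1$. Unless NP = ZPP, CLS-PC cannot be solved in smoothed polynomial time*

*(a) if only the setup costs are perturbed, even for $M=3$;*

*(b) if all costs, but no other data, are perturbed, even for $T=1$.*

*Proof.* Both reductions below are valid for all factors in $[1,1+1/(2n)]$. Sampling such factors with $\phi=4n$, and restarting after the time bound for $\varepsilon=1/2$, would solve an NP-Complete problem in expected polynomial time. Holding costs are zero in both reductions.

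(a) Given positive integers $w_0,w_1,\dots,w_T$, we ask whether a subset of $w_1,\dots,w_T$ sums to $w_0$. Let $\Lambda=4(T+1)$. The resources of period $t$ have capacity $2w_t$ and
$$(\bar e,\hat f,p)=(1,0,0),\qquad(-1,1,3\Lambda),\qquad(-2,1,4\Lambda).$$
The only demand is $d_T=3\sum_{t\ge1}w_t+w_0$. Let $o_t$ be the unused capacity of the first resource. Every plan satisfies
$$c(x)=c^*+\Lambda\Omega,\qquad c^*=2\Lambda\Big(d_T-\sum_{t\ge1}w_t\Big),\qquad\Omega=2s_T+\sum_t(z_t+o_t)\ge0 .$$
If $z_t=o_t=0$ and one green resource is used, period $t$ produces $4w_t$ with the second resource and $3w_t$ with the third. Hence a yes-instance has cost at most $c^*+T+1/2$.

Conversely, a cost below $c^*+T+1$ implies $\Omega<1/4$ and at most $T$ green setups. The regular resource then produces in every period, so each period has exactly one green setup. Its output is within $2(z_t+o_t)$ of $4w_t$ or $3w_t$, respectively. The sum of $w_t$ over the periods using the second resource thus differs from $w_0$ by at most $2\Omega<1$.

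(b) Given positive integers $k<M$ and $w_0,w_1,\dots,w_{M-1}$, we ask whether exactly $k$ of $w_1,\dots,w_{M-1}$ sum to $w_0$. Let $\Lambda=2\sum_{m\ge0}w_m$. Resource $m<M$ has nominal setup cost 1, capacity $\Lambda+w_m$ and $\bar e_m=-(2\Lambda-2w_m)/(\Lambda+w_m)$. Resource $M$ has setup cost 0, capacity $2k\Lambda-2w_0$ and $\bar e_M=1$. Unit costs are zero, and the demand is $3k\Lambda-w_0$.

The output of resource $M$ is limited by its capacity and by (1c). So a set $S$ of green resources suffices exactly when
$$|S|\Lambda+\sum_{m\in S}w_m\ge k\Lambda+w_0\quad\text{and}\quad3|S|\Lambda-\sum_{m\in S}w_m\ge3k\Lambda-w_0 .$$
Adding the two gives $|S|\ge k$. For $|S|=k$ they state that $\sum_{m\in S}w_m=w_0$. Thus $V<k+1$ exactly for yes-instances. □

### 3.2 Properties of perturbed instances

The first property is the isolation argument, stated at the scale of each setup cost.

**Property 1.** *Let the setup costs be perturbed and let $\alpha\ge2^{-n}$. With probability at least $1-4n\phi\alpha$, either the instance is infeasible or $|V^{i,0}-V^{i,1}|>\alpha f_i$ for all $i$ with $f_i>0$.*

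*Proof.* Write $f_i=\hat f_i\xi$ and fix all other factors. Then $V^{i,0}$ and $V^{i,1}-f_i$ are constants, and the latter is finite for a feasible instance. The inequality $|V^{i,0}-V^{i,1}|\le\alpha f_i\le2\alpha\hat f_i$ confines $\xi$ to an interval of length $4\alpha$. Sum over $i$. □

A *circuit* is a nonzero solution $g=(g^x,g^s,g^z)$ of (1b)–(1c), with $d=0$ and $s_0=0$, whose support is minimal. It is determined up to scaling by its support. The circuits depend only on the emission parameters.

**Property 2.** *Up to scaling there are at most $N=(qn)^{2q}$ circuits. In each circuit, $g^x$ has at most $2q$ nonzero entries, and the nonzero entries of $g^s$ are equal.*

*Proof.* Call the $x_j$ with $j\in J_t$ and the components of $z_t$ the *local variables* of period $t$. Each has a column in $\mathbb R^q$, and there are at most $qn$ local variables in total. A circuit $g$ uses at least one of them, because $s_0=0$.

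Suppose the columns used in some period are linearly dependent. A minimal dependent subset has at most $q+1$ elements and supports a solution without inventory. By minimality it is the whole support of $g$.

Otherwise each used period $t$ contains at most $q$ used variables, and its net output $X_t=\sum_{j\in J_t}g^x_j$ is nonzero by independence. If only period $t$ is used, the inventory equals $X_t$ from $t$ on. If not, let $t<t'$ be the first two used periods. Keep the local entries of period $t$ and the inventories of periods $t,\dots,t'-1$, which equal $X_t$. Multiply the local entries of period $t'$ by $-X_t/X_{t'}$, and set everything else to zero. This is a nonzero solution supported inside the support of $g$, so it is a multiple of $g$.

In every case at most $2q$ local variables are used, and they determine the support. □

**Property 3.** *Let the unit production costs be perturbed and let $2\le\kappa\le2^n$. With probability at least $1-32qN\phi/\kappa$, the following holds for all capacities and all $Z\subseteq J$. If $x^0$ minimizes $c$ among the plans that vanish on $Z$, and $x$ is any such plan, then*
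$$\sum_jp_j|x_j-x_j^0|+\sum_th_t|s_t-s_t^0|\le\kappa\,\big(c(x)-c(x^0)\big).\tag{2}$$

*Proof.* For a circuit $g$, define
$$\gamma(g)=\sum_jp_jg^x_j+\sum_th_tg^s_t,\qquad\Pi=\sum_jp_j|g^x_j|,\qquad\|g\|=\Pi+\sum_th_t|g^s_t| .$$
The entries of $g^s$ have one sign, so $\|g\|\le2\Pi+|\gamma(g)|$.

Suppose $\|g\|>\kappa|\gamma(g)|$. Then $\Pi>0$ and $|\gamma(g)|<4\Pi/\kappa$. Let $j$ attain $\mu=\max_j\hat p_j|g^x_j|$. Property 2 gives $\Pi\le4q\mu$, so $|\gamma(g)|<16q\mu/\kappa$. With the other factors fixed, this confines the factor of $p_j$ to an interval of length $32q/\kappa$. Hence, with the stated probability, $\|g\|\le\kappa|\gamma(g)|$ for every circuit.

Every vector of a linear subspace is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of that vector (Rockafellar, 1969). Apply this to $(x,s,z)-(x^0,s^0,z^0)$. For each circuit $g$ in the sum, $(x^0,s^0,z^0)+g$ lies coordinatewise between the two plans. It is therefore a plan that vanishes on $Z$, and so $\gamma(g)\ge0$. Summing $\|g\|\le\kappa\gamma(g)$ gives (2). □

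We now turn to the capacities. A small increase in a capacity may lower the optimal value enormously. The next theorem shows that this is unlikely for the resources that we could almost do without, even if all of them are enlarged together.

For a function $W$ of the capacities, let $W_j(C)$ be its value when $C_j$ is replaced by zero. Given $\delta>0$ and $S\subseteq J$, let $C^S$ be obtained from $C$ by multiplying the coordinates in $S$ by $1+\delta$.

**Theorem 3.** *Fix a function $W:\mathbb R^n_+\to\mathbb R\cup\{\infty\}$ that is nonincreasing in each coordinate, a number $\Gamma>0$, an integer $K\ge1$ and $\delta\in[2^{-n},1]$. Let $C$ be perturbed, and let*
$$D=\{j:W_j(C)\le W(C)+\Gamma\}$$
*be the set of dispensable indices. With probability at least $1-12n^3K\phi\delta$, either $W(C)=\infty$ or*
$$W(C^D)\ge W(C)-\Gamma/K .$$

*Proof.* Number the indices $1,\dots,n$. Put $\eta=\Gamma/(nK)$, and for each integer $k$ let $D_k(C)=\{j:W_j(C)\le k\Gamma\}$.

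Suppose the conclusion fails, and let $k=\lceil W(C)/\Gamma\rceil+1$. Then $D\subseteq D_k(C)$, so enlarging the coordinates in $D_k(C)$ lowers $W$ by more than $n\eta$. Enlarge them one at a time in increasing order of index. Let $\mathcal E_j$ be the event that the conclusion fails and $j$ is the first coordinate whose step lowers $W$ by more than $\eta$. It suffices to show that $\Pr[\mathcal E_j]\le12n^2K\phi\delta$.

Write $C_j=\hat C_j\xi_j$ and fix all other factors. Then $w=W_j(C)$ is a constant. On $\mathcal E_j$,
$$W(C)\le w\le k\Gamma<W(C)+2\Gamma\le w+2\Gamma,\tag{3}$$
so $k$ has at most two possible values. For each $k$, the set $D_k(C)$ can only grow as $\xi_j$ increases. Therefore the set
$$S=D_k(C)\cap\{1,\dots,j-1\}$$
of coordinates enlarged before $j$ belongs to a family of at most $2n$ sets, and this family does not depend on $\xi_j$.

For each $S$ in the family, let $\psi_S(\xi)$ be the value of $W(C^S)$ when $C_j=\hat C_j\xi$. This function is nonincreasing. On $\mathcal E_j$, the choice of $j$ and (3) give, for the actual set $S$,
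$$w\ge\psi_S(\xi_j)\ge W(C)-(n-1)\eta>w-3\Gamma+\eta,\qquad\psi_S((1+\delta)\xi_j)<\psi_S(\xi_j)-\eta .$$
Hence one of the $3nK$ levels $v=w-l\eta$, with $l=0,\dots,3nK-1$, satisfies
$$\psi_S(\xi_j)\ge v>\psi_S((1+\delta)\xi_j).$$
Let $\theta=\sup\{\xi:\psi_S(\xi)\ge v\}$. Then $\xi_j\le\theta\le(1+\delta)\xi_j$, so $\xi_j\in[\theta-2\delta,\theta]$. For fixed $S$ and $v$, this has probability at most $2\phi\delta$. Summing over the at most $2n\cdot3nK$ choices completes the proof. □

## 4 CLS-PC within a Single Period

A period has $2^M$ sets of resources. We show that polynomially many sets represent all of them, provided that the capacities may be exceeded slightly. Output and emissions are reproduced exactly. From now on, $1/\delta$ is a positive integer.

**Property 4.** *Let $Q_t\subseteq J_t$, and let rational bounds $u_j\ge0$ be given for $j\in Q_t$. In time polynomial in the input length and $1/\delta$, one can construct a family $\mathcal S_t$ of subsets of $Q_t$, containing $\emptyset$, with the following property. For every $x\in\prod_{j\in Q_t}[0,u_j]$ there are $S\in\mathcal S_t$ and $x'$ supported in $S$ such that $0\le x'_j\le(1+\delta)u_j$, $\sum_ja_jx'_j=\sum_ja_jx_j$, and*
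$$\sum_{j\in S}f_j+\sum_jp_jx'_j\le\sum_{j:x_j>0}f_j+\sum_jp_jx_j+\delta\sum_{j\in Q_t}p_ju_j .$$

*Proof.* Let $v_j=u_ja_j$. Consider all disjoint sets $\Phi,B\subseteq Q_t$ such that $|\Phi|\le q$ and the vectors $v_b$, $b\in B$, are linearly independent. Call $j\in Q_t\setminus(\Phi\cup B)$ *eligible* if $v_j=\sum_{b\in B}\lambda_{jb}v_b$ with all $|\lambda_{jb}|\le1$. The *signature* of a set $G$ of eligible indices is
$$\Big(\sum_{j\in G}\lfloor M\lambda_{jb}/\delta\rfloor\Big)_{b\in B}.$$
There are at most $(2M^2/\delta+1)^q$ signatures. The usual knapsack recursion finds, for each attainable signature, a set $G$ that minimizes $\sum_{j\in G}(f_j+p_ju_j)$. Let $\mathcal S_t$ consist of $\emptyset$ and all resulting sets $\Phi\cup B\cup G$. Since $q$ is fixed, the construction is polynomial.

Now let $x$ be given. Minimize $\sum_jp_jx_j$ over the box, keeping $\sum_ja_jx_j$ fixed and the zero coordinates at zero, and replace $x$ by an optimal vertex. At most $q$ coordinates then lie strictly between their bounds, as in Theorem 2 of Koca and Köksalan (2021). Let $\Phi$ be the set of these coordinates, and let $H=\{j:x_j=u_j>0\}$.

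Choose $B\subseteq H$ to be a basis of maximum volume for the span of $\{v_j:j\in H\}$. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, every index in $H\setminus B$ is eligible. Let $G$ be the stored set with the signature of $H\setminus B$, and put
$$\theta_b=\sum_{j\in H\setminus B}\lambda_{jb}-\sum_{j\in G}\lambda_{jb}.$$
Each of the two sums exceeds $\delta/M$ times the common signature entry by an amount in $[0,\delta]$. Hence $|\theta_b|\le\delta$.

Set $x'_j=x_j$ on $\Phi$, $x'_j=u_j$ on $G$, $x'_b=(1+\theta_b)u_b$ on $B$, and $x'_j=0$ elsewhere. The definition of $\theta_b$ gives $\sum_ja_jx'_j=\sum_ja_jx_j$. Replacing $H\setminus B$ by $G$ does not raise the cost, and the change on $B$ raises it by at most $\delta\sum_{b\in B}p_bu_b$. □

## 5 CLS-PC with Partially Fixed Setups

Number the pairs so that $f_1\ge\dots\ge f_n$. A *node* $\nu$ fixes $y_1,\dots,y_i$ for some $i$ with $F:=f_i>0$. The pairs $j>i$ are *free*. Let $V_\nu$ be the optimal value at the node. We compute a lower bound on $V_\nu$ whose error is measured against the variation among near-optimal plans, and not against the total cost.

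### 5.1 The residual problem

Let $Z$ be the set of pairs fixed to zero, and let $f_\nu$ be the total setup cost of those fixed to one. If no plan vanishes on $Z$, we return the bound $\beta(\nu)=\infty$. Otherwise let $c_0$ be the least variable cost of such a plan, and define the polytope
$$P=\{x:\ x\text{ is a plan},\ x_j=0\text{ for }j\in Z,\ c(x)\le c_0+nF\}.$$
Setting up all free pairs costs at most $nF$. So $f_\nu+c_0\le V_\nu\le f_\nu+c_0+nF$, and every optimal plan of the node lies in $P$.

By linear programming, compute the range $[\ell_j,u_j]$ of each $x_j$ and the range $[\underline s_t,\overline s_t]$ of each $s_t$ over $P$. Define
$$R=nF+\sum_jp_j(u_j-\ell_j)+\sum_th_t(\overline s_t-\underline s_t).$$
If (2) holds, each of the at most $2n$ terms in the two sums is at most $2\kappa nF$. In that case
$$R\le5\kappa n^2F.\tag{4}$$

Let $Q$ be the set of free pairs with $\ell_j=0$, and let $A=J\setminus(Z\cup Q)$. Every optimal solution of the node sets up all of $A$. Apply Property 4 to each $Q_t=Q\cap J_t$ with the bounds $u_j$.

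In the *residual problem* we choose a set $S_t\in\mathcal S_t$ for each period, and a vector $x\ge0$ that satisfies the demand and emission constraints. We require $x_j\le C_j$ on $A$, $x_j\le(1+\delta)C_j$ on $\bigcup_tS_t$, and $x_j=0$ elsewhere. The objective is
$$\rho=\sum_t\Big(\sum_{j\in S_t}f_j+\sum_{j\in J_t}p_j(x_j-\ell_j)^+\Big)+\sum_th_t(s_t-\underline s_t)^+.\tag{5}$$
Let $\rho^*$ be its minimum, and put $K_0=\sum_{j\in A}f_j+\sum_jp_j\ell_j+\sum_th_t\underline s_t$.

**Property 5.** *We have $V_\nu(C^Q)\le K_0+\rho^*\le V_\nu+\delta R$ and $\rho^*\le2R$.*

*Proof.* A residual solution, with setups on $A\cup\bigcup_tS_t$, is feasible for the node with capacities $C^Q$. Its cost is at most $K_0+\rho$. This gives the first inequality.

Take an optimal solution of the node. Its plan lies in $P$, so no positive part in (5) truncates anything. With $S_t=\{j\in Q_t:x_j>0\}$, expression (5) therefore equals $V_\nu-K_0$, and it is at most $R$.

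Now replace the coordinates in each $Q_t$ as in Property 4. Outputs, emissions and inventories do not change. Since $\ell_j=0$ on $Q$, expression (5) increases by at most $\delta\sum_{j\in Q}p_ju_j\le\delta R$. The result is a residual solution, which gives the other two inequalities. □

### 5.2 A lower bound for the node

We approximate $\rho^*$ by maximizing the inventory for a given budget, as van Hoesel and Wagelmans (2001) do for capacitated lot sizing. Only costs are rounded.

**Theorem 4.** *For every instance and every feasible node $\nu$, one can compute in time $\mathrm{poly}(L,1/\delta)$ a number $\beta(\nu)$ with*
$$\max\{f_\nu+c_0,\ V_\nu(C^Q)-3n\delta R\}\le\beta(\nu)\le V_\nu .$$

*Proof.* Let $\omega=\delta R$, and consider the budgets $k=0,\dots,2/\delta+2T$.

Let $X_t(k)$ be the largest output of period $t$ for which its parenthesized term in (5) is at most $k\omega$. It is found by one linear program for each set in $\mathcal S_t$, and it exists because zero output costs nothing. Constraint (1c) is homogeneous. Scaling down therefore attains every output in $[0,X_t(k)]$ within the same budget.

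Let $H_t(k)=\underline s_t+k\omega/h_t$, with $H_t(k)=\infty$ if $h_t=0$. Put $I_0(k)=0$ and
$$I_t(k)=\max\ \min\{H_t(k_3),\ I_{t-1}(k_1)+X_t(k_2)-d_t\}.$$
The maximum is over budgets with $k_1+k_2+k_3\le k$ and $I_{t-1}(k_1)+X_t(k_2)\ge d_t$. An empty maximum is $-\infty$. Two statements follow by induction on $t$.

- Every $s\in[0,I_t(k)]$ is the ending inventory of a residual solution for periods $1,\dots,t$ of cost at most $k\omega$. Indeed, $s+d_t$ splits into an incoming inventory in $[0,I_{t-1}(k_1)]$ and an output in $[0,X_t(k_2)]$, and $s\le H_t(k_3)$.
- Take any residual solution for periods $1,\dots,t$, and round each of its $2t$ terms in (5) up to a multiple of $\omega$. If the total is at most $k\omega$, then $s_t\le I_t(k)$.

Let $k^*$ be the least $k$ with $I_T(k)\ge0$. It exists because $\rho^*\le2R$, and it satisfies $\rho^*\le k^*\omega\le\rho^*+2T\omega$. Set
$$\beta(\nu)=\max\{f_\nu+c_0,\ K_0+(k^*-2T-1)\omega\}.$$
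The claimed inequalities follow from Property 5 and $2T+1\le3n$. Each finite $I_t(k)$ is a signed sum of at most $2T+1$ numbers of polynomial encoding length, so the computation is polynomial. □

## 6 CLS-PC

The algorithm follows a single path of the branching tree and then checks whether all rejected nodes can be discarded. If the check fails, it doubles the precision, as in the adaptive rounding of Beier and Vöcking (2006).

**Algorithm 1: Exact algorithm for CLS-PC**

1. If there is no plan, report infeasibility and stop. Set $y_j=1$ for all pairs with $f_j=0$.
2. For $\delta=2^{-1},2^{-2},\dots,2^{-n}$:
   - (a) Take the pairs $i$ with $f_i>0$ in increasing order of index. Compute $\beta$ for the two nodes that extend $y_1,\dots,y_{i-1}$. Fix $y_i$ according to the smaller bound, and let $\beta_i$ be the other bound.
   - (b) Solve (1) for the resulting $y$. If its value is at most every $\beta_i$, return this solution.
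3. Solve (1) for all $2^n$ setup vectors and return the best solution.

**Theorem 5.** *Fix $r$. Algorithm 1 solves every instance of CLS-PC exactly. If the setup costs, unit production costs and capacities are perturbed, it runs in smoothed polynomial time.*

*Proof.* A setup vector that differs from $y$ on a pair of positive setup cost belongs to a rejected node. By Theorem 4, its cost is at least the corresponding $\beta_i$. Setting up the pairs with $f_j=0$ loses nothing. Hence any returned solution is optimal.

To bound the running time, let $\varepsilon\in(0,1)$ and put
$$\alpha=\frac{\varepsilon}{12n\phi},\qquad\kappa=\frac{96qN\phi}{\varepsilon},\qquad K=\Big\lceil\frac{4n}{\alpha}\Big\rceil,\qquad\delta_0=\min\Big\{\frac{\alpha}{30\kappa n^3},\ \frac{\varepsilon}{72n^4K\phi}\Big\}.$$
Then $1/\delta_0$ is polynomial in $n$, $\phi$ and $1/\varepsilon$. If $\delta_0<2^{-n}$, the entire algorithm takes time $\mathrm{poly}(L,2^n)\le\mathrm{poly}(L,1/\delta_0)$, and we are done.

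Otherwise let $\delta$ be the largest power of $1/2$ not exceeding $\delta_0$. Then $\delta\ge2^{-n}$, $\alpha\ge2^{-n}$ and $2\le\kappa\le2^n$. Each of the following fails with probability at most $\varepsilon/3$:

1. the conclusion of Property 1;
2. the conclusion of Property 3;
3. the conclusion of Theorem 3 for $W=V^{i,b}$ and $\Gamma=2nf_i$, simultaneously for all $i$ with $f_i>0$ and both values of $b$.

For the third, condition on the costs. The at most $2n$ functions $V^{i,b}$ are then fixed and nonincreasing in $C$, so the failure probability is at most $24n^4K\phi\delta\le\varepsilon/3$.

Assume that all three hold and that the instance is feasible. Let $y^*$ be an optimal setup vector. We show by induction that the round with precision $\delta$ follows $y^*$.

Suppose $y_1,\dots,y_{i-1}$ agree with $y^*$, and let $F=f_i$. The node with $y_i=y_i^*$ has bound at most $V$. Let $\nu$ be the other node. We claim that $\beta(\nu)>V$. This is immediate if $\nu$ is infeasible or $f_\nu+c_0>V$, so assume that $f_\nu+c_0\le V$.

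Let $W=V^{i,1-y_i^*}$. Then $W\le V_\nu$ for all capacities, so $W(C)$ is finite. Property 1 gives $W(C)>V+\alpha F$.

For each $j\in Q$, some plan in $P$ has $x_j=0$. Setting up all free pairs for this plan shows that
$$W_j(C)\le f_\nu+nF+(c_0+nF)\le W(C)+2nF .$$
Thus every pair in $Q$ is dispensable. Theorem 3 and monotonicity give
$$V_\nu(C^Q)\ge W(C^Q)\ge W(C)-2nF/K\ge W(C)-\alpha F/2 .$$
By (4), we also have $3n\delta R\le15\kappa n^3\delta F\le\alpha F/2$. Theorem 4 now gives
$$\beta(\nu)\ge W(C)-\alpha F>V,$$
which proves the claim.

The round therefore selects $y_i^*$ at every step, and every $\beta_i$ exceeds $V$. The test in step 2(b) succeeds, so the algorithm stops in this round at the latest. Since $1/\delta\le2/\delta_0$, it has then used $\mathrm{poly}(L,\phi,1/\varepsilon)$ time. □

For a small number of resources, the capacities can be left unperturbed.

**Corollary 1.** *Fix $r$. If only the setup costs and unit production costs are perturbed, CLS-PC can be solved exactly, in time $2^M\,\mathrm{poly}(L,\phi,1/\varepsilon)$ with probability at least $1-\varepsilon$.*

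*Proof.* Let $\mathcal S_t$ consist of all subsets of $Q_t$, and keep the original capacities in the residual problem. Property 5 and Theorem 4 then hold with $C$ in place of $C^Q$, at an extra factor $2^M$ in time. The proof of Theorem 5 goes through without Theorem 3. □

**Remark 1.** By Theorem 2, unless NP = ZPP, the perturbation of the capacities cannot be dropped from Theorem 5, and that of the unit costs cannot be dropped from Corollary 1.

## 7 CLS-PC with Other Emission Constraints

### 7.1 Convex emission curves

Suppose the emissions of each pair are convex piecewise linear functions of its output that vanish at zero, with breakpoints at given fractions of its capacity. We model this by
$$x_j=\sum_kx_{jk},\qquad0\le x_{jk}\le\mu_{jk}C_jy_j,\qquad\sum_{j\in J_t}\sum_k\bar e_{jk}x_{jk}+z_t=0 .$$
The shares $\mu_{jk}>0$ sum to one over $k$, and the vectors $\bar e_{jk}$ are componentwise nondecreasing in $k$. The number of segments is part of the input.

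**Theorem 6.** *Theorem 5 also holds for convex piecewise linear emission curves.*

*Proof.* The optimal values are still nonincreasing in $C$, so Property 1 and Theorem 3 apply as before. Property 2 holds with the $x_{jk}$ as local variables, and with the total number of segments replacing $n$ in $N$. Property 3 holds with $g^x_j=\sum_kg^x_{jk}$.

It remains to adapt Property 4. By convexity, we may take the optimal solution in Property 5 to fill the segments in order. Let $v_j(x)\in\mathbb R^q$ be the vector of output and excess emissions of pair $j$ under this rule. Call $0$, $u_j$ and the breakpoints between them the *corners* of $j$.

Confine each positive $x_j$ to an interval between consecutive corners that contains it. The function $v_j$ is affine there, so the vertex argument again leaves a set $\Phi$ of at most $q$ pairs away from their corners. Every other producing pair is at a positive corner $x$. Treat $(j,x)$ as an item with vector $v_j(x)$ and cost $f_j+p_jx$.

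Form $B$ and $G$ from such items, using each pair at most once in $\Phi\cup B\cup G$. The knapsack recursion becomes a multiple-choice recursion with the same number of signatures. For $b\in B$, multiply all its segment variables by $1+\theta_b$. This scales its vector by $1+\theta_b$, respects the enlarged capacity, and costs at most $\delta p_bu_b$.

Sections 5 and 6 now apply unchanged, with scaling down performed on the segment variables. □

### 7.2 Cumulative, global and rolling constraints

Let $r=1$ with linear emissions. The other constraints of Absi et al. (2013) replace (1c) by
$$\sum_{t=t_1}^{t_2}\sum_{j\in J_t}\bar e_jx_j\le0$$
for a family of windows $[t_1,t_2]$. The windows are all $[1,t]$ in the *cumulative* case, $[1,T]$ in the *global* case, and all windows of a given length in the *rolling* case.

Our result here is weaker than Theorem 5, because it depends on the range of the data. Assume that a number $\Delta\ge1$ is given such that, for every outcome of the perturbation, the nonzero values of $f_j$, $C_j$, $d_t$ and $|\bar e_j|$ lie in $[1,\Delta]$, and $p_j,h_t\le\Delta$. The data need not be integers.

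**Theorem 7.** *Let the setup costs and capacities be perturbed. Under cumulative or global constraints, or rolling constraints of fixed window length, the problem can be solved exactly, in time $\mathrm{poly}(L,\Delta,\phi,1/\varepsilon)$ with probability at least $1-\varepsilon$.*

*Proof.* We use Algorithm 1 with a different bound. Let $\tau=\delta/(2n)$ and $\Gamma=4n^2\Delta^2$. At a node $\nu$, enlarge all capacities by the factor $1+2\delta$. Restrict each $x_j$ to multiples of $\tau$, and round each term $\bar e_jx_j$ up to a multiple of $\tau$. Let $\tilde V_\nu$ be the optimal value of this problem. Clearly $\tilde V_\nu\ge V_\nu((1+2\delta)C)$.

A dynamic program over the pairs in time order computes $\tilde V_\nu$. Its state holds the cumulative output, and the rounded emission sum since each starting period of an unfinished window. These are a fixed number of multiples of $\tau$, each of size $O(n\Delta^2)$. So the time is $\mathrm{poly}(L,\Delta,1/\delta)$.

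Next we show that $\tilde V_\nu\le V_\nu+\delta\Gamma$. Let $x^*$ be an optimal plan of the node, and keep its zero entries. For every other pair, define $x_j$ as follows.

- If $\bar e_j\le0$, round $(1+\delta)x_j^*+\tau$ up to a multiple of $\tau$.
- If $\bar e_j>0$, round $(1+\delta)x_j^*-\tau$ down to a multiple of $\tau$, and replace a negative result by zero.

Every nonzero $|\bar e_j|$ is at least one, so each rounded emission term is at most $(1+\delta)\bar e_jx_j^*$. All emission constraints therefore hold. Also $|x_j-(1+\delta)x_j^*|\le2\tau=\delta/n$. Since positive demands and capacities are at least one, the demands are met and the enlarged capacities are respected. Finally, $x_j-x_j^*\le2\delta\Delta$, and one more unit of $x_j$ costs between $0$ and $2n\Delta$. The cost thus rises by at most $\delta\Gamma$.

Hence $\beta(\nu)=\tilde V_\nu-\delta\Gamma$ is a valid lower bound, and the algorithm is exact.

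For the running time, follow the proof of Theorem 5 with the same $\alpha$ and with
$$K=\lceil2\Gamma/\alpha\rceil,\qquad\delta_0=\min\{\alpha/(2\Gamma),\ \varepsilon/(144n^4K\phi)\}.$$
Apply Theorem 3, with $2\delta$ in place of $\delta$, to the functions $W=\min\{V^{i,b},\Gamma\}$. They take values in $[0,\Gamma]$, so every pair is dispensable. The total failure probability of these applications is at most $\varepsilon/3$.

A feasible instance has $V\le3n^2\Delta^2\le\Gamma-1$. Property 1 therefore gives $W(C)>V+\alpha$ for $b=1-y_i^*$. The node that departs from $y^*$ at pair $i$ then satisfies
$$\beta(\nu)\ge W((1+2\delta)C)-\delta\Gamma\ge W(C)-\Gamma/K-\delta\Gamma>V .$$
The round succeeds as before. □

## 8 Conclusion

We showed that capacitated multi-mode lot sizing with periodic emission constraints can be solved exactly in smoothed polynomial time when the setup costs, unit production costs and capacities receive small independent relative perturbations. The number of resources, the time dependence of the data and their magnitudes are unrestricted, and the number of pollutants is fixed. The problem is nevertheless strongly NP-Hard with two resources, and perturbing the costs alone does not make the general problem tractable unless NP = ZPP.

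Three questions remain open. The first is whether the tail bound can be improved to polynomial expected time. The second is whether the dependence on $\Delta$ in Theorem 7 can be removed. The third concerns time-invariant resources. Our perturbations are independent across periods, so the analysis does not cover the case where the parameters of each resource are perturbed once and then stay constant.
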